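# A Computational Gap Between Scoring Rules and Market Makers for Linear Properties

Claude

*Autonomous unpublished manuscript*

## Abstract

Proper scoring rules for a linear property are known to be equivalent to automated prediction market makers. We ask whether the equivalence survives when both mechanisms must run in (non-uniform) polynomial time, comparing their worst-case losses at a fixed level of liquidity. For a bounded $d$-dimensional property with centrally symmetric range, we convert every efficient scoring rule into an efficient market maker, increasing the loss by a factor $O(\sqrt d)$. Assuming one-way permutations, we construct properties for which this factor cannot be reduced to $d^{1/2-\epsilon}$, even if the market maker may allow arbitrage and path dependence. If the permutations are subexponentially hard, there is a property with an efficient scoring rule of loss $\mathrm{polylog}(d)$ for which every efficient market maker loses at least $\sqrt d/\mathrm{polylog}(d)$.

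## 1. Introduction

When the set of possible outcomes is very large, we cannot ask a forecaster for a whole distribution. We can instead choose a payoff function $\rho:\Omega\to[-1,1]^d$ and ask for the *linear property* $\Gamma(\mu)=\mathbb E_{\omega\sim\mu}\,\rho(\omega)$. There are two standard ways to pay for this information. A *proper scoring rule* takes a report $r$ and pays $s[r](\omega)$, arranged so that reporting $\Gamma(\mu)$ is optimal. A *market maker* offers $d$ contracts, the $i$th paying $\rho_i(\omega)$, and adjusts their prices as traders buy and sell.

Abernethy and Frongillo (2012) showed that, under mild regularity conditions, these are two descriptions of one mechanism. A proper scoring rule for $\Gamma$ is given by the Bregman divergence of a convex function, and the conjugate of that function defines a market maker offering the same bets. Their theorem makes no claim about running time. Yet linear properties are used on large outcome spaces precisely to keep the computation manageable. So suppose we have a good scoring rule that can be evaluated in polynomial time. Must there be a comparably good market maker that runs in polynomial time?

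In the present paper we show that the answer is no if one-way permutations exist. For properties with centrally symmetric range we also determine the size of the gap, under the same assumption: with liquidity held fixed, the worst-case loss grows by a factor of at most $O(\sqrt d)$, and the exponent $1/2$ is optimal.

The gap comes from what the two mechanisms get to see. A truthful report lists all $d$ expectations of one distribution, and from them a scoring rule may be able to recover the few outcomes that matter for computing the score. A trade can involve a single contract, and the market maker must then price the other contracts without help.

## 2. Earlier Work and an Overview of Results

The description of proper scoring rules by convex functions goes back to Savage (1971). Abernethy and Frongillo (2012) proved the Bregman characterization for vector-valued linear properties under a weak differentiability condition, which Frongillo and Kash (2015) later removed.

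### 2.1. Scoring Rules as Markets

Hanson (2003) turned a scoring rule into a market by letting traders revise a public report and paying each of them the resulting change in score. The payments telescope, so the organizer loses the difference between the last score and the first. Chen and Pennock (2007) and Chen and Vaughan (2010) related such mechanisms to *cost functions*, which charge $C(q+v)-C(q)$ for a bundle $v$ when the shares sold so far are $q$. Abernethy and Frongillo (2011, 2012) established the correspondence for linear properties.

Either mechanism can be made cheap by scaling it down, at the price of weak incentives and volatile prices. Losses must therefore be compared at a fixed *depth*, as in Abernethy et al. (2011). They measure bundles in the Euclidean norm, for which a quadratic construction is optimal up to a constant. We measure a bundle by its total number of shares, the $\ell_1$ norm. At unit depth, $d$ independent markets then lose at most $d/2$, while the logarithmic market scoring rule (LMSR) loses at most $\ln|\Omega|$, which can be far smaller.

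### 2.2. Computation on Large Outcome Spaces

Chen et al. (2008) proved that LMSR prices are #P-hard to compute for several betting languages. Hossain et al. (2024) give algorithms and lower bounds through range query problems. Hardness results of this kind concern a prescribed cost function, and one can hope to avoid them by choosing another. In particular, one may let prices leave the range of $\Gamma$ and tolerate some arbitrage (Abernethy et al., 2011; Dudík et al., 2012). Our lower bound allows all such changes.

In the parallel setting of online linear optimization, Gatmiry et al. (2024) study the complexity of finding a good regularizer and of verifying its strong convexity. In our example the convex function is known, and both it and its gradient are easy to evaluate on the range of $\Gamma$.

### 2.3. Our Results

All mechanisms below are normalized to unit liquidity, and "efficient" means polynomial time with advice. Section 3 gives the definitions.

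- An efficient cost function with loss $L$ yields an efficient scoring rule with loss at most $2L$ (Theorem 7). This direction is routine.
- If the range of $\Gamma$ is symmetric, an efficient scoring rule with loss $R$ yields an efficient cost function with loss at most $\min\{4\lceil\sqrt d\rceil R,\ d/2\}$ (Theorem 9).
- If one-way permutations exist, this bound is nearly optimal at every scale. For each $\alpha\in[0,1/2]$ and $\epsilon>0$, some symmetric property has an efficient scoring rule with loss at most $d^{\alpha+\epsilon}$, while every efficient market maker loses at least $d^{\alpha+1/2-\epsilon}$ (Theorem 16).

That pseudorandomness obstructs online prediction is an old idea, used for instance by Blum (1994) to separate PAC learning from mistake-bound learning. The main work here is to build an exactly proper, efficient scoring rule for a property that contains such an obstruction. The rule must also withstand reports outside the range of $\Gamma$, without being able to rely on a membership test for that range.

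Several ingredients are borrowed. The multiscale hashing and bit tests in Section 5 follow the sparse recovery method of Gilbert et al. (2007). Our convex function combines a Lasso objective (Tibshirani, 1996) with a shifted entropy similar to that of Ghai et al. (2020). Theorem 9 applies the enlarged price spaces of Abernethy et al. (2011) to a polytope supplied by John's theorem.

## 3. Definitions

Let $\Omega$ be a finite set, let $U=[-1,1]^d$ be the report space, and let $\rho:\Omega\to U$. The range of $\Gamma(\mu)=\mathbb E_\mu\,\rho$ is $K=\operatorname{conv}\rho(\Omega)$. We call $\Gamma$ *symmetric* if $K=-K$. An example is betting on rankings with a $\pm1$ contract for each pairwise comparison, since reversing a ranking negates every payoff.

A scoring rule is a map $s:U\to(\Omega\to\mathbb R)$. We write $s[r](\mu)=\sum_\omega \mu(\omega)s[r](\omega)$, also for signed $\mu$.

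**Definition 1** *A scoring rule has* unit depth *if, for all distributions $\mu$ and all $r\in U$,*
$$s[\Gamma(\mu)](\mu)-s[r](\mu)\ \ge\ \tfrac12\|\Gamma(\mu)-r\|_\infty^2. \tag{1}$$
*Its* loss *is $\inf_{r_0\in U}\sup_{r\in U,\,\omega\in\Omega}\big(s[r](\omega)-s[r_0](\omega)\big)$.*

A rule of unit depth is strictly proper. Its loss is the worst-case cost of running Hanson's market from the best initial report.

**Definition 2** *A* market maker *assigns a charge $\mathrm{Cost}(v\mid H)$ to each bundle $v\in\mathbb R^d$ after each finite history $H$ of trades. Its* loss *is the supremum, over histories and outcomes, of total payouts minus total charges. It has* unit spread *if, for all $v$ and $H$,*
$$\mathrm{Cost}(v\mid H)+\mathrm{Cost}(-v\mid H)\le\|v\|_1^2. \tag{2}$$
*A convex differentiable cost function $C$ has* unit depth *if, for all $q$ and $v$,*
$$C(q+v)\le C(q)+\nabla C(q)\cdot v+\tfrac12\|v\|_1^2. \tag{3}$$

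A cost function of unit depth defines a market maker of unit spread, whose loss is $\sup_{q,\omega}\big(q\cdot\rho(\omega)-C(q)+C(0)\big)$. Our upper bound produces such a cost function. Our lower bound assumes only (2).

**Definition 3** *We consider families of properties with $d\to\infty$. Outcomes are strings of $\mathrm{poly}(d)$ bits, and membership in $\Omega$ and the rational vector $\rho(\omega)$ are computed by circuits of size $\mathrm{poly}(d)$. A scoring rule, market maker or cost function is* efficient *if an algorithm with $\mathrm{poly}(d)$ bits of advice evaluates it on rational inputs, to within $2^{-b}$, in time polynomial in $d$, $b$ and the input length.*

We use two standard tools. The first follows from the ellipsoid method (Grötschel et al., 1988, Section 4.3).

**Fact 4** *Let $W\subset\mathbb R^m$ be compact and convex, and suppose it lies between the Euclidean balls of radii $1/\beta$ and $\beta$ about the origin. Let $\varphi$ be convex with $|\varphi|\le\beta$ on the $1/\beta$-neighborhood of $W$. Given a membership test for $W$ and approximate evaluations of $\varphi$, one can find a point of $W$ minimizing $\varphi$ to within $2^{-b}$ in time $\mathrm{poly}(m,\log\beta,b)$.*

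By *one-way permutations* we mean polynomial-time permutations of $\{0,1\}^k$ that polynomial-size circuits invert with only negligible probability. They are *subexponentially hard* if, for some $\gamma\in(0,1)$ and all large $k$, circuits of size $2^{k^\gamma}$ invert them with probability at most $2^{-k^\gamma}$. The second tool is due to Blum and Micali (1984), Yao (1982), and Goldreich and Levin (1989).

**Fact 5** *Suppose one-way permutations exist. For even $n$ and $n<\ell\le\mathrm{poly}(n)$, there is an injective map $G:\{-1,1\}^n\to\{0,1\}^\ell$, computable in time $\mathrm{poly}(\ell)$, whose output on a uniform seed is distinguished from uniform by circuits of size $\mathrm{poly}(\ell)$ with advantage only $o(1)$. Under subexponential hardness, this holds for $\ell\le 2^{O(n^{\gamma/2})}$.*

Injectivity holds because the generator can output the final iterate of the permutation and the Goldreich–Levin vector along with the hard-core bits.

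## 4. Converting Between Scoring Rules and Market Makers

We first recall how conjugate duality produces markets. A function $g$ is *strongly convex* if, for $\lambda\in[0,1]$,
$$g(\lambda x+(1-\lambda)y)\le\lambda g(x)+(1-\lambda)g(y)-\tfrac12\lambda(1-\lambda)\|x-y\|_\infty^2 .$$

**Lemma 6** *Let $\Pi\supseteq K$ be compact and convex, and let $g:\Pi\to[0,\infty)$ be continuous and strongly convex. Then $C(q)=\max_{x\in\Pi}(q\cdot x-g(x))$ has unit depth and loss at most $\max_\omega g(\rho(\omega))$.*

**Proof** Let $x$ be the maximizer for $q$. Strong convexity gives $q\cdot y-g(y)\le C(q)-\frac12\|y-x\|_\infty^2$ for all $y\in\Pi$. Adding $v\cdot y$ and maximizing over $y$ gives the upper bound in
$$C(q)+v\cdot x\ \le\ C(q+v)\ \le\ C(q)+v\cdot x+\tfrac12\|v\|_1^2,$$
and the lower bound comes from $y=x$. Thus $\nabla C(q)=x$ and (3) holds. The loss bound follows from $C(0)\le0$ and $C(q)\ge q\cdot\rho(\omega)-g(\rho(\omega))$. ■

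Taking $\Pi=U$ and $g(x)=\frac12\|x\|_2^2$ gives the efficient market of loss at most $d/2$ mentioned earlier. We next show that passing from a cost function to a scoring rule costs only a constant factor.

**Theorem 7** *If $\Gamma$ has an efficient cost function of unit depth and loss $L$, then it has an efficient scoring rule of unit depth and loss at most $2L$.*

**Proof** Normalize $C(0)=0$ and put $C_1(q)=C(q)+\frac12\|q\|_2^2$. Let $f(r)=\max_q(q\cdot r-C_1(q))\ge0$. The maximizer $q_r$ is unique, with $\nabla f(r)=q_r$ and $\nabla C_1(q_r)=r$. It satisfies $\|q_r\|_2\le\|r-\nabla C(0)\|_2$, and Fact 4 approximates it because the objective is strongly concave. Define
$$s[r](\omega)=2\big(q_r\cdot\rho(\omega)-C_1(q_r)\big)=2\big(f(r)+q_r\cdot(\rho(\omega)-r)\big).$$
Testing $q_r+v$ in the definition of $f(x)$ and using (3), we get
$$f(x)-f(r)-q_r\cdot(x-r)\ \ge\ \sup_v\big(v\cdot(x-r)-\|v\|_1^2\big)=\tfrac14\|x-r\|_\infty^2,$$
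which gives (1). Every score is at most $2L$. If $r_0$ minimizes $f$ on $K$, then $s[r_0](\omega)\ge2f(r_0)\ge0$ for all $\omega$. ■

The other direction begins with the Bregman characterization. We include a short proof for finite $\Omega$, together with the bounds we need.

**Lemma 8** *Let $\Gamma$ be symmetric, and let $s$ have unit depth and finite loss $R$. There are a strongly convex $f$ on $\operatorname{relint}K$ and subgradients $df_r$ such that*
$$s[r](\omega)-s[0](\omega)=f(r)+df_r\cdot(\rho(\omega)-r) \tag{4}$$
*for all $r\in\operatorname{relint}K$ and $\omega\in\Omega$. Moreover, $0\le f(\delta x)\le2\delta R$ for all $x\in K$ and $0\le\delta<1$.*

**Proof** Subtracting $s[0]$ changes neither depth nor loss, so assume $s[0]=0$. Let $F(\mu)=s[\Gamma(\mu)](\mu)=\max_r s[r](\mu)$.

Fix $r\in\operatorname{relint}K$. Choose distributions $\mu_0,\mu_1$ of full support with means $0$ and $r$, and put $\mu_t=(1-t)\mu_0+t\mu_1$. Let $\eta$ be a signed measure of total mass zero with $\sum_\omega\eta(\omega)\rho(\omega)=0$. For small $\epsilon>0$, the functions $F(\mu_t)$ and $F(\mu_t+\epsilon\eta)$ are convex on $[0,1]$ and share the subgradient $s[tr](\mu_1-\mu_0)$ at every $t$. Their difference $\epsilon\,s[tr](\eta)$ is therefore constant, and it vanishes at $t=0$.

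Hence $s[r](\eta)=0$ for all such $\eta$, so $s[r]$ is an affine function of $\rho$. This gives (4). Inequality (1) now reads $f(x)\ge f(r)+df_r\cdot(x-r)+\frac12\|x-r\|_\infty^2$, so $f$ is strongly convex. Comparison with the report $0$ gives $f\ge0$.

Let $R'>R$, and choose $r_0$ with $s[r]\le s[r_0]+R'$ for all $r$. Taking $r=0$ gives $s[r_0]\ge-R'$. For any $\omega$, choose $\mu^-$ with mean $-\rho(\omega)$. The equal mixture of $\omega$ and $\mu^-$ has mean $0$, so properness gives $s[r_0](\omega)+s[r_0](\mu^-)\le0$. Thus $s[r_0]\le R'$, and letting $R'\downarrow R$ shows that every score is at most $2R$.

Finally, if $\Gamma(\mu)=x$, then
$$f(\delta x)=(1-\delta)\,s[\delta x](\mu_0)+\delta\,s[\delta x](\mu)\le 0+2\delta R. \qquad ■$$

The usual market conjugates $f$ over $K$, but we may be unable to optimize over $K$. We instead magnify the restriction of $f$ to a small, explicitly given polytope. Magnifying by $1/\delta$ at fixed depth multiplies values by $1/\delta^2$, and the last bound of Lemma 8 recovers one factor of $\delta$.

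**Theorem 9** *Let $\Gamma$ be symmetric, with an efficient scoring rule of unit depth and loss $R$. Then $\Gamma$ has an efficient cost function of unit depth and loss at most $\min\{4\lceil\sqrt d\rceil R,\ d/2\}$.*

**Proof** Since loss $d/2$ is always available, assume $R\le d$. We may also assume $K\ne\{0\}$.

Give the span of $K$ the inner product whose unit ball is the minimum-volume ellipsoid containing $K$. By John's theorem (John, 1948), there are $m\le d(d+1)/2$ unit vectors $x_i\in K$ and weights $\lambda_i>0$ such that $\sum_i\lambda_i\le d$ and $x=\sum_i\lambda_i\langle x_i,x\rangle x_i$ throughout this span. For $x\in K$, Cauchy–Schwarz gives $\sum_i\lambda_i|\langle x_i,x\rangle|\le\sqrt d$. The points $\pm x_i$ are extreme in $K$, so they are the payoff vectors of outcomes $\omega_i^\pm$. We take these outcomes as advice.

Put $\tau=\lceil\sqrt d\rceil$, $\delta=1/(2\tau)$ and $x(w)=\sum_iw_ix_i$. Define
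$$W=\{w\in\mathbb R^m:\|w\|_1\le\tau,\ x(w)\in U\},\qquad \Pi=x(W),\qquad g(x)=\delta^{-2}f(\delta x).$$
Then $K\subseteq\Pi$ and $\delta\Pi\subseteq\frac12K$. By Lemma 8, $g$ is nonnegative, continuous and strongly convex on $\Pi$, and $g\le2R/\delta=4\tau R$ on $K$. Lemma 6 supplies a cost function with the required depth and loss.

To evaluate it, we maximize $q\cdot x(w)-g(x(w))$ over $W$. This set contains the unit $\ell_1$ ball and has an immediate membership test. For $\|w\|_1<2\tau$, form a distribution $\mu_w$ by placing mass $\delta|w_i|$ on $\omega_i^+$ or $\omega_i^-$ according to the sign of $w_i$, and dividing the remaining mass equally between $\omega_1^+$ and $\omega_1^-$. Its mean is $\delta x(w)$, so (4) gives
$$f(\delta x(w))=s[\delta x(w)](\mu_w)-s[0](\mu_w)\in[0,2R].$$
This takes $O(m)$ evaluations of $s$, and Fact 4 applies. ■

The resulting prices lie in $U$ but may leave $K$, so this market can admit arbitrage.

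## 5. A Property That Is Easy to Score

Let $n$ be a large even integer, $N$ a power of $2$, and $M$ a power of $4$, with
$$n\le N,\qquad \sqrt M\le N\le M<2^n .$$
Put $\kappa=N/\sqrt M\ge1$. Up to factors polynomial in $n$, our property will have dimension $M$ and an efficient scoring rule of loss $\kappa$. Section 6 shows that efficient market makers lose $\Omega(N)$ when the construction is pseudorandom.

For each *level* $D\in\{1,2,4,\dots,N\}$, create $D$ *blocks*, each consisting of $8M/D$ *buckets*. There are at most $n$ levels and fewer than $2N$ blocks. A *word* is a vector $\sigma$ indexed by pairs $(j,y)$, with $y$ a bucket of block $j$, that has exactly one nonzero entry in each block, equal to $\pm1$. The number of words is $2^\ell$ for an integer $\ell$ with $N<\ell\le2N(n+3)$. We identify words with $\ell$-bit strings and with the field $\mathbb F_{2^\ell}$.

Call the elements of $Z=\{-1,1\}^n$ *seeds*. In this section, $G:Z\to\mathbb F_{2^\ell}$ is any injection computable in time $\mathrm{poly}(\ell)$. Given a polynomial $h$ over this field, assign to seed $z$ the codeword $c(z)=h(G(z))$. Each seed then occupies one bucket in each block. For $S\subseteq Z$, let $\mathrm{col}_{S,D}(z)$ count the blocks of level $D$ in which $z$ shares its bucket with a member of $S\setminus\{z\}$.

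**Lemma 10** *For large $n$, there is a nonconstant $h$ of degree less than $M$ with the following properties.*

*(a) For distinct seeds, $|c(z)\cdot c(z')|\le3n\kappa$.*

*(b) For every word $\sigma$ and every set $T$ of $N$ seeds,*
$$\sum_{z\in T}|\sigma\cdot c(z)|\le5nN\kappa,\qquad \sum_{z\in T}(\sigma\cdot c(z))^2\le40nN^2 .$$

*(c) For every level $D$ and all $S\subseteq T\subseteq Z$ with $1\le|T|\le M/D$ and $|S|D\ge12n|T|$,*
$$\sum_{z\in T}\mathrm{col}_{S,D}(z)<|S|D .$$

**Proof** Choose $h$ uniformly among polynomials of degree less than $M$. It is nonconstant with probability $1-o(1)$. Since $G$ is injective, any $M$ codewords are independent and uniform.

Let $X$ be the inner product of a fixed word with a uniform word. It is a sum of fewer than $2N$ independent symmetric $\{-1,0,1\}$-valued variables, whose variances sum to $\sum_DD^2/(8M)\le\kappa^2/6$. Since $\cosh\lambda-1\le\lambda^2$ for $|\lambda|\le1$,
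$$\mathbb E\,e^{|X|/\kappa}\le2e^{1/6}\le e .$$
Also $\mathbb E\,e^{\lambda X}\le e^{\lambda^2N}$ for all $\lambda$. With $\zeta$ an independent standard Gaussian, this gives
$$\mathbb E\,e^{X^2/(8N)}=\mathbb E\,e^{\zeta X/(2\sqrt N)}\le\mathbb E\,e^{\zeta^2/4}=\sqrt2\le e .$$
By Markov's inequality, (a) fails for a given pair with probability at most $e^{1-3n}$, and there are at most $4^n$ pairs. Each inequality in (b) fails for a given $(\sigma,T)$ with probability at most $e^{N-5nN}$, and there are at most $2^{(3n+6)N}$ choices. Both union bounds tend to zero.

For (c), fix $D,S,T$ and write $t=|T|$. In each block of level $D$, reveal the buckets of the members of $T$ one at a time, starting with $S$. Let $Y$ count the times a seed lands in the bucket of an earlier member of $S$. Then $\sum_{z\in T}\mathrm{col}_{S,D}(z)\le2Y$. There are $tD$ trials, each with conditional probability at most $|S|D/(8M)\le|S|/(8t)$. Hence $\mathbb E\,2^Y\le e^{|S|D/8}\le2^{|S|D/4}$, and
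$$\Pr\big[Y\ge|S|D/2\big]\le2^{-|S|D/4}\le2^{-3nt}.$$
There are at most $2^{2nt}$ pairs $(S,T)$ with $|T|=t$. Summing over $t$ and $D$ bounds the failure probability by $2n2^{-n}$. ■

Fix such an $h$, and set $z_0=1$ for every seed. Contracts are indexed by a bucket $(j,y)$ and an integer $i\in\{0,\dots,n\}$. For $v\in\mathbb R^d$, write $v^i$ for its part with index $i$. Define
$$a_z^i=z_i\,c(z),\qquad \Omega=\{-1,1\}\times Z,\qquad \rho(\xi,z)=\xi\,a_z. \tag{5}$$
All payoffs lie in $\{-1,0,1\}$, and $M\le d\le16n^2M$. If $A$ is the matrix with columns $a_z$, then $K=\{Ap:\|p\|_1\le1\}$. In particular, the property is symmetric.

Our scoring rule reads a list of seeds from the report, and then checks that these seeds account for the report up to a small remainder.

**Definition 11** *For $r\in U$, the list $\mathcal L(r)$ contains one seed for each bucket $(j,y)$, given by $z_i=\operatorname{sign}(r^0_{j,y}\,r^i_{j,y})$, with $\operatorname{sign}(0)=1$. A vector $v\in\mathbb R^d$ is* diffuse *if, for every $i$,*
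$$\sum_j\max_y|v^i_{j,y}|\le200n^2\kappa\qquad\text{and}\qquad\max_j\sum_y|v^i_{j,y}|\le1 .$$
*A report $r$ is* accepted *if $r=Aw^0+v$ for some diffuse $v$ and some $w^0$ supported on $\mathcal L(r)$ with $\|w^0\|_1\le1$.*

Since $|\mathcal L(r)|\le d$, acceptance of a rational report is decided exactly by a linear program of polynomial size. Put $B=200n^2(n+1)\kappa$. For diffuse $v$ and distinct seeds $z,z'$, the definition and Lemma 10(a) give
$$|v\cdot a_z|\le B,\qquad\|v\|_2^2\le B,\qquad|a_z\cdot a_{z'}|\le B/3. \tag{6}$$

The test must never reject an honest forecaster, even one whose belief has exponentially large support.

**Lemma 12** *Every $r\in K$ is accepted.*

**Proof** Write $r=Ap$ with $\|p\|_1\le1$. Split $p=w^0+\bar p$, with $w^0$ supported on $\mathcal L(r)$ and $\bar p$ on its complement. We first show that
$$\|\bar p\|_2\le25\,n^{3/2}/\sqrt M. \tag{7}$$

Suppose $z$ occupies a bucket $(j,y)$ whose other occupants have total absolute weight less than $|p_z|$. Then $r^i_{j,y}$ has the sign of $p_z\,z_i\,c(z)_{j,y}$ for every $i$, so $z\in\mathcal L(r)$. Consequently, an unlisted seed $z$ shares each of its buckets with other seeds of total absolute weight at least $|p_z|$.

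For $t\in\{1,2,4,\dots,M\}$, put
$$S=\{z\notin\mathcal L(r):1/t\le|p_z|<2/t\},\qquad D=\min\{N,M/t\},\qquad \pi_z=\min\{1,t|p_z|\}.$$
Then $\sum_{z\in Z}\pi_z\le t$ and $\pi_z=1$ on $S$, so $|S|\le t$. In any block, each member of $S$ either shares its bucket with another member of $S$, or is the only member of $S$ in a bucket whose other occupants have total $\pi$-weight at least $1$. Summing over the blocks of level $D$ gives
$$\sum_{z\in Z}\pi_z\,\mathrm{col}_{S,D}(z)\ge|S|D .$$
Let $T$ consist of $S$ and the $t-|S|$ other seeds with the largest values of $\mathrm{col}_{S,D}$. Since $0\le\pi_z\le1$ and $\sum_{z\notin S}\pi_z\le t-|S|$, we obtain $\sum_{z\in T}\mathrm{col}_{S,D}(z)\ge|S|D$. Lemma 10(c) therefore forces $|S|D<12nt$.

If $D=M/t$, then $\sum_{z\in S}p_z^2\le4|S|/t^2\le48n/M$. If $D=N$, then
$$\sum_{z\in S}p_z^2\le(2|S|/t)^2\le(24n/N)^2\le576n^2/M .$$
There are at most $n$ values of $t$, and the entries smaller than $1/M$ contribute at most $1/M$ to $\|\bar p\|_2^2$. This proves (7).

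Now let $v=A\bar p$. The second condition for diffuseness follows from $\|\bar p\|_1\le1$. For the first, fix $i$ and choose a word $\sigma$ with $\sigma\cdot v^i=\sum_j\max_y|v^i_{j,y}|$. Let $T$ contain the $N$ seeds with the largest $|\sigma\cdot c(z)|$. By Lemma 10(b), every other seed has $|\sigma\cdot c(z)|\le5n\kappa$. Applying Cauchy–Schwarz on $T$ gives
$$\sigma\cdot v^i\le\sum_z|\bar p_z|\,|\sigma\cdot c(z)|\le\|\bar p\|_2\sqrt{40n}\,N+5n\kappa\le200n^2\kappa. \qquad ■$$

We can now define the convex function behind the score. Let $\psi$ be the even function with $\psi(0)=0$ and $\psi'(t)=2B+\ln(1+d\,t)$ for $t>0$. It is strictly convex, with $\partial\psi(0)=[-2B,2B]$ and $\psi(t)\ge2B|t|$. Since $\ln(1+d)\le B$, we also have $\psi(t)\le3B|t|$ for $|t|\le1$. Set
$$f(r)=\min_{w\in\mathbb R^Z}\Big\{\tfrac12\|r-Aw\|_2^2+\sum_{z\in Z}\psi(w_z)\Big\}. \tag{8}$$
Let $w(r)$ be the unique minimizer and put $u(r)=r-Aw(r)$. The function $f$ is the Moreau envelope of a convex function, so it is convex and differentiable, with gradient $u$. Although (8) has $2^n$ variables, acceptance certifies that only the listed ones are needed.

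**Lemma 13** *If $r$ is accepted, then $w(r)$ is supported on $\mathcal L(r)$ and $\|w(r)\|_1\le2$. If $x$ is also accepted, then*
$$f(x)-f(r)-u(r)\cdot(x-r)\ \ge\ \tfrac1{14}\|x-r\|_\infty^2. \tag{9}$$

**Proof** Write $r=Aw^0+v$ as in Definition 11. Let $w$ minimize the objective of (8) among vectors supported on $\mathcal L(r)$, and put $u=r-Aw$. By (6), the objective at $w^0$ is at most $B/2+3B\le4B$. Hence $\|w\|_1\le2$.

For $z\in\mathcal L(r)$, optimality gives $a_z\cdot u\in\partial\psi(w_z)$. For $z\notin\mathcal L(r)$, we use $u=v+A(w^0-w)$ and (6) to get
$$|a_z\cdot u|\le B+\|w^0-w\|_1\,B/3\le2B .$$
Thus $a_z\cdot u\in\partial\psi(w_z)$ for every seed, which shows that $w=w(r)$.

Put $w'=w(x)$ and $u'=u(x)$. The left side of (9) equals
$$\tfrac12\|u'-u\|_2^2+\sum_z\big[\psi(w'_z)-\psi(w_z)-(a_z\cdot u)(w'_z-w_z)\big].$$
Away from zero, $\psi''(t)=1/(|t|+1/d)$, and $\psi'$ jumps upward at zero. Each bracket is therefore at least
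$$\frac{(w'_z-w_z)^2}{2(|w_z|+|w'_z|+1/d)} .$$
Only the at most $2d$ seeds of $\mathcal L(r)\cup\mathcal L(x)$ contribute. Over these seeds, the quantities $|w_z|+|w'_z|+1/d$ sum to at most $6$. Two applications of Cauchy–Schwarz now bound the left side of (9) below by
$$\tfrac12\|u'-u\|_2^2+\tfrac1{12}\|w'-w\|_1^2\ \ge\ \tfrac1{14}\big(\|u'-u\|_2+\|w'-w\|_1\big)^2 .$$
Since $x-r=(u'-u)+A(w'-w)$ and the entries of $A$ lie in $[-1,1]$, this proves (9). ■

**Theorem 14** *The property (5) has an efficient scoring rule of unit depth and loss at most $21B=O(n^3N/\sqrt M)$.*

**Proof** Define
$$s[r](\omega)=\begin{cases}7\big(f(r)+u(r)\cdot(\rho(\omega)-r)\big)&\text{if $r$ is accepted,}\\ -2&\text{otherwise.}\end{cases}$$
Let $x=\Gamma(\mu)$. By Lemma 12, $s[x](\mu)=7f(x)\ge0$. For accepted $r$, inequality (1) follows from (9). For any other $r\in U$, the gap in expected score is at least $2\ge\frac12\|x-r\|_\infty^2$. So $s$ has unit depth.

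We have $s[0]=0$. Properness, followed by taking a single nonzero coordinate in (8), gives
$$s[r](\omega)\le7f(\rho(\omega))\le7\psi(1)\le21B .$$

To evaluate $s$, compute $\mathcal L(r)$ and decide acceptance. If $r$ is accepted, Lemma 13 reduces (8) to a problem in at most $d$ variables over $\|w\|_1\le2$, to which Fact 4 applies. On this ball the objective has Euclidean strong convexity modulus at least $1/3$. An accurate objective value therefore gives an accurate $w(r)$, and hence an accurate $u(r)$. ■

## 6. The Same Property Is Hard to Price

Without a bound on running time, the property (5) has a good market maker. By (9), the function $7f$ is strongly convex on $K$, so Lemma 6 gives a cost function of unit depth and loss at most $21B$. We now take $G$ to be the generator of Fact 5 and bound the loss of every efficient market maker from below.

**Lemma 15** *Suppose the conclusion of Fact 5 holds for $G$. Then every efficient market maker of unit spread for the property (5) has loss at least $N/32$ for all large $n$.*

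**Proof** Given any word $\sigma$, consider a trader who acts as though contract $(j,y,0)$ will pay $\sigma_{j,y}$. She visits the $N$ blocks of level $N$ in order. In block $j$, she estimates to within $1/32$ the current charges for buying and for selling half a share of each contract $(j,y,0)$. If one of these trades has estimated profit at least $3/32$, she makes the first such trade and moves on. Otherwise she is *idle* in that block. Every trade she makes earns at least $1/16$ if the payoffs are as she assumes.

Fix the history before block $j$. We claim that at most one value of the $j$th block of $\sigma$ leaves her idle. Indeed, two different values assign payoffs $x\ge x'+1$ to some contract. By (2), the profit from buying half a share under payoff $x$ and the profit from selling half a share under payoff $x'$ sum to at least $\frac12-\frac14$. One of them is at least $1/8$, so its estimate is at least $3/32$.

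Each block has at least $16$ possible values, and the history depends only on earlier blocks. For a uniform word, the probability that she is idle at least $N/2$ times is therefore at most $2^N16^{-N/2}=2^{-N}$.

Consider the test that takes a string $\theta\in\{0,1\}^\ell$, simulates the trader with $\sigma=h(\theta)$, and outputs $1$ if she is idle at least $N/2$ times. It has circuits of size $\mathrm{poly}(d)\le\mathrm{poly}(\ell)$. Since $h$ is nonconstant of degree less than $M$, every word has fewer than $M\le N^2$ preimages. On a uniform string, the test thus outputs $1$ with probability at most $N^22^{-N}\le1/2$.

Suppose the loss is less than $N/32$. If $\theta=G(z)$, the trader's assumed payoffs are correct for the outcome $(1,z)$, so she makes fewer than $N/2$ trades. The test then outputs $1$ on every output of $G$, and has advantage at least $1/2$. By Fact 5, this can happen for only finitely many $n$. ■

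Putting this together with Theorem 14 shows that Theorem 9 is nearly the best possible conversion.

**Theorem 16** *Suppose one-way permutations exist, and fix $\alpha\in[0,1/2]$ and $\epsilon>0$. There is a family of symmetric linear properties, with payoffs in $\{-1,0,1\}^d$, such that:*

1. *some efficient scoring rule of unit depth has loss at most $d^{\alpha+\epsilon}$ for all large $d$ in the family;*
2. *every efficient market maker of unit spread has loss at least $d^{\alpha+1/2-\epsilon}$ for all large $d$ in the family.*

*If the permutations are subexponentially hard, there is such a family for which the two bounds are $(\log d)^{O(1)}$ and $\sqrt d/(\log d)^{O(1)}$, respectively.*

**Proof** Fix a constant $k>\max\{2,3/\epsilon\}$. Let $M$ be the least power of $4$ that is at least $n^k$, and let $N$ be the least power of $2$ that is at least $M^{1/2+\alpha}$. For large even $n$, the requirements of Section 5 hold and $\ell\le\mathrm{poly}(n)$. Since $n\le d^{1/k}$ and $\kappa\le2d^\alpha$, Theorem 14 gives loss $O(d^{\alpha+3/k})$. Since $M\ge d/(16n^2)$, Lemma 15 gives loss $\Omega(d^{\alpha+1/2-2/k})$.

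Under subexponential hardness, take $N=2^{\lfloor n^{\gamma/2}\rfloor}$ and $M=N^2$. Then $\kappa=1$ and $n=(\log d)^{O(1)}$, and Fact 5 still applies. The two bounds become $O(n^3)$ and $\Omega(\sqrt d/n)$. ■

Some hardness assumption is necessary here. If NP had polynomial-size circuits, then by Carathéodory's theorem we could efficiently test membership in $K$ and find a distribution with a given rational mean. The proof of Theorem 9 would then work with the constraint $x(w)\in K$ and with $\delta=1/2$, giving loss at most $4R$.

We do not know whether Theorem 9 holds without symmetry, or whether a gap occurs for a familiar betting language such as rankings.

## References

J. Abernethy, Y. Chen, and J. Wortman Vaughan. An optimization-based framework for automated market-making. In *ACM Conference on Electronic Commerce*, pages 297–306, 2011.

J. D. Abernethy and R. M. Frongillo. A collaborative mechanism for crowdsourcing prediction problems. In *Advances in Neural Information Processing Systems 24*, pages 2600–2608, 2011.

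J. D. Abernethy and R. M. Frongillo. A characterization of scoring rules for linear properties. In *Conference on Learning Theory*, pages 27.1–27.13, 2012.

A. Blum. Separating distribution-free and mistake-bound learning models over the Boolean domain. *SIAM Journal on Computing*, 23(5):990–1000, 1994.

M. Blum and S. Micali. How to generate cryptographically strong sequences of pseudo-random bits. *SIAM Journal on Computing*, 13(4):850–864, 1984.

Y. Chen and D. Pennock. A utility framework for bounded-loss market makers. In *Conference on Uncertainty in Artificial Intelligence*, pages 49–56, 2007.

Y. Chen and J. Wortman Vaughan. A new understanding of prediction markets via no-regret learning. In *ACM Conference on Electronic Commerce*, pages 189–198, 2010.

Y. Chen, L. Fortnow, N. Lambert, D. M. Pennock, and J. Wortman. Complexity of combinatorial market makers. In *ACM Conference on Electronic Commerce*, pages 190–199, 2008.

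M. Dudík, S. Lahaie, and D. M. Pennock. A tractable combinatorial market maker using constraint generation. In *ACM Conference on Electronic Commerce*, 2012.

R. Frongillo and I. A. Kash. Vector-valued property elicitation. In *Conference on Learning Theory*, pages 710–727, 2015.

K. Gatmiry, J. Schneider, and S. Jegelka. Computing optimal regularizers for online linear optimization. arXiv:2410.17336, 2024.

U. Ghai, E. Hazan, and Y. Singer. Exponentiated gradient meets gradient descent. In *Algorithmic Learning Theory*, 2020.

A. C. Gilbert, M. J. Strauss, J. A. Tropp, and R. Vershynin. One sketch for all: fast algorithms for compressed sensing. In *ACM Symposium on Theory of Computing*, 2007.

O. Goldreich and L. A. Levin. A hard-core predicate for all one-way functions. In *ACM Symposium on Theory of Computing*, pages 25–32, 1989.

M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

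R. Hanson. Combinatorial information market design. *Information Systems Frontiers*, 5(1):107–119, 2003.

P. S. Hossain, X. Wang, and F.-Y. Yu. Designing automated market makers for combinatorial securities: a geometric viewpoint. arXiv:2411.08972, 2024.

F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant on his 60th Birthday*, pages 187–204. Interscience, 1948.

L. J. Savage. Elicitation of personal probabilities and expectations. *Journal of the American Statistical Association*, 66(336):783–801, 1971.

R. Tibshirani. Regression shrinkage and selection via the lasso. *Journal of the Royal Statistical Society, Series B*, 58(1):267–288, 1996.

A. C. Yao. Theory and applications of trapdoor functions. In *IEEE Symposium on Foundations of Computer Science*, pages 80–91, 1982.
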